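# Unbiased Determinantal Core Set Selection with Sharp Worst-Case Error for Least-Squares Training of a Linear Head

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper, we propose a core set selection method, called adaptive determinantal thinning (ADT), for training a linear head on fixed features with the squared loss. Given n feature vectors spanning ℝᵈ and any size k with d ≤ k < n, ADT selects k weighted points in expected polynomial time without seeing any label. For arbitrary labels, the weighted least-squares fit on these points is an exactly unbiased estimate of the full-data fit, and its expected loss is at most (k+1)/(k−d+1) times the optimum. Hence ⌈d/ε⌉+d−1 points give a factor 1+ε, whereas earlier unbiased core sets use O(d log d + d/ε) points. We show that, in the worst case, every method needs d/ε labels and rescaled volume sampling needs Ω(d log d). For the parameter error, we determine the worst-case minimax constant exactly for all n, d and k. We also give a regularized version whose expected size depends on an effective dimension.**

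## I. Introduction

Learning-based grasping relies on networks that predict the success of a grasp from an image and a pose [1], [2]. The features of a candidate grasp are cheap to compute, but its real-world label costs a trial on a robot, and every stored example slows down retraining. For this reason, training is often restricted to a small core set. Lee et al. [1] select one by running a determinantal point process (DPP) on pretrained features, and replay it during bandit learning to limit catastrophic forgetting [3].

However, the analysis in [1] does not cover the core set. The selection sees no labels, and the features need not fit the rewards, so the residuals cannot be treated as independent noise. This raises a basic question: how well can training on k points, chosen from features alone, reproduce training on all the data?

This question is not settled even for a linear head with the squared loss. Determinantal sampling makes the fit unbiased, but the best known bound for a loss factor 1+ε is O(d log d + d/ε) points [8], [9]. Spectral sparsification needs only O(d/ε) points, but gives up unbiasedness [11]. Neither approach identifies the optimal constant.

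In this paper, we propose a method that is unbiased and has the optimal constant. It starts from the full data set and repeatedly deletes or up-weights one point. A determinant decides between the two outcomes, which removes the bias. A feedback rule decides which point is treated next, which controls the variance. Let $X\in\mathbb R^{n\times d}$ have rank $d$, let $w^\star$ be the full-data fit and let $L^\star$ be its loss. For arbitrary labels and any step size $\eta\in(0,1)$, we obtain

$$\mathbb E\hat w=w^\star,\qquad \mathbb E\|\hat w-w^\star\|^2\le \frac{1}{1-\eta}\cdot\frac{n-k}{(n-d)(k-d+1)}\,\operatorname{tr}\big((X^\top X)^{-1}\big)\,L^\star .$$

The second fraction cannot be improved uniformly over $X$ for any $d\le k<n$, even by a biased method that reads labels adaptively. All results concern fixed features, the squared loss and errors in expectation. We do not analyze the training of hidden layers or the absolute loss used in [1].

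## II. Related Work

### A. Determinantal Core Sets

DPPs favor diverse subsets [4] and have been analyzed as core sets in [5]. Core sets drawn by ridge leverage scores are used against forgetting in [6].

The closest results concern volume sampling. Dereziński and Warmuth [7] showed that $d$ volume-sampled points give an unbiased fit with expected loss at most $(d+1)L^\star$. Plain volume sampling does not give a factor $1+O(d/k)$ for larger $k$ [8]. Rescaled volume sampling gives unbiased fits with $O(d\log d+d/\epsilon)$ points [8], [9], and this line of work asks whether $O(d/\epsilon)$ points suffice. Dereziński et al. [10] formulated the minimax problem for the parameter error and bounded it by $O(\operatorname{tr}((X^\top X)^{-1})L^\star/k)$ when $k$ is at least of order $d\log d$.

Our constants have appeared in settings with more information. Avron and Boutsidis [15] select $k$ rows that increase $\operatorname{tr}((X^\top X)^{-1})$ by a factor of at most $(n-d+1)/(k-d+1)$. This gives our constant when the residuals are white noise, and we show that arbitrary residuals cost no more in the worst case. Guruswami and Sinop [16] obtain the factor $(k+1)/(k-d+1)$ for column subset selection, where the whole matrix is known.

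### B. Sparsification Methods

Chen and Price [11] use the barrier method of [13], [14] to reach a factor $1+\epsilon$ with constant probability from $O(d/\epsilon)$ labels, and they prove a lower bound of the same order. Chkifa and Dolbeault [12] obtain a constant factor in expectation when $k/d$ is bounded away from one. These fits are not guaranteed to be unbiased. Adding an importance-sampled correction to the fit of [12] gives an unbiased estimator with $O(d/\epsilon)$ labels. That estimator is not the fit on a core set, and the argument does not give the sharp constant.

Our elementary step is not new. Bravo-Hermsdorff and Gunderson [17] delete and reweight graph edges so that the Laplacian pseudoinverse is a martingale, and Li and Schild [18] use a related martingale with adaptively chosen edges. Deleting points one at a time comes from [7], [15]. Our contribution is the selection rule and the potential argument that yields the sharp bound for all labels at once.

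## III. Background and Problem Formulation

### A. Least-Squares Training

A fixed network maps $n$ examples to features $x_1,\dots,x_n\in\mathbb R^d$, which form the rows of $X$. The labels are $y\in\mathbb R^n$. For weights $s\in[0,\infty)^n$, define

$$L_s(w)=q(w)+\sum_i s_i(y_i-x_i^\top w)^2,\qquad A_s=R+\sum_i s_ix_ix_i^\top .$$

Here $q$ is a nonnegative quadratic function with Hessian $2R\succeq0$. It can be a penalty $\lambda\|w-w_0\|^2$ around pretrained weights, or the loss on data that are kept in full. In the *plain case*, $q=0$ and $R=0$.

Let $L$ and $G$ denote $L_s$ and $A_s$ at $s=(1,\dots,1)$. Let $w^\star$ minimize $L$, and put $L^\star=L(w^\star)$. Errors are measured by $\|z\|_Q^2=z^\top Qz$, and we write

$$\phi=\operatorname{tr}(QG^{-1}).$$

The choice $Q=I$ gives the parameter error. The choice $Q=G$ gives the excess loss $L(w)-L^\star=\|w-w^\star\|_G^2$, and then $\phi=d$.

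### B. Problem Formulation

A core set is a random weight vector $s$ whose law depends only on $(X,R,Q)$. Its size is the cardinality of $S=\{i:s_i>0\}$. Its fit is $\hat w=\arg\min L_s$, which needs only the labels in $S$. The goal is a small core set such that, for every $y$, the fit is unbiased and $\mathbb E\|\hat w-w^\star\|_Q^2$ is a small multiple of $L^\star$.

## IV. Adaptive Determinantal Thinning Algorithm

### A. Determinantal Step for Unbiasedness

For the current weights, write $A=A_s$ and define

$$h_i=s_ix_i^\top A^{-1}x_i,\qquad g_i=1-h_i,\qquad J=\sum_{i\in S}g_i .$$

The leverage $h_i$ lies in $[0,1]$. Let $E=\{i\in S:g_i>0\}$ be the set of points whose deletion leaves $A$ invertible. In the plain case $\sum_ih_i=d$, so $J=|S|-d$.

Fix $\eta\in(0,1)$ and put $\gamma=1/(1-\eta)$. A *step at* $i\in E$ sets $s_i$ to zero with probability $\eta g_i$, and multiplies $s_i$ by $\gamma$ otherwise. Ordinary thinning would use the probabilities $\eta$ and $1-\eta$. Here each is multiplied by the factor by which the outcome changes $\det A$.

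### B. Point Selection for Variance Control

Define

$$\Phi=\operatorname{tr}(QA^{-1}),\qquad a_i=s_i\|A^{-1}x_i\|_Q^2,\qquad \alpha_i=\frac{a_i}{g_i\Phi}\quad(i\in E).$$

Deleting point $i$ multiplies $\Phi$ by $1+\alpha_i$. Hence ADT treats points with large $\alpha_i$ less often.

**Algorithm 1** Adaptive Determinantal Thinning (ADT)

> **Input:** $X,R,Q$, step size $\eta$, threshold $m$, function $\Gamma$
>
> 1. Initialize $s=(1,\dots,1)$.
> 2. While $J>m$:
>    - Draw $i\in E$ with probability proportional to $\lambda_i=1/(1+\Gamma(J)\alpha_i)$.
>    - With probability $\eta g_i$, set $s_i\leftarrow0$. Otherwise set $s_i\leftarrow\gamma s_i$.
> 3. Read the labels in $S$ and return $\hat w=\arg\min L_s$.

*Plain ADT* is used in the plain case, with $m=k-d$ and $\Gamma(J)=J^2$. It stops with exactly $k$ points. *Regularized ADT* allows any $q$, and uses a real number $m>2$ and $\Gamma(J)=J(J-1)$. Because of the feedback, the final set need not be a DPP.

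## V. Theoretical Analysis

The proof consists of two parts. We first show that the fit is a martingale whose variance is paid for by the decrease of a product $\Phi\rho$, where $\rho$ is the current training loss. We then show that the selection rule lets this product decrease only slowly, whatever the labels are.

### A. Assumption

**Assumption 1** (Nondegeneracy). *$G$ is positive definite, and $Q$ is positive semidefinite and nonzero.*

**Assumption 2** (Oblivious Labels). *The vector $y$ is arbitrary, but does not depend on the random choices of ADT.*

Both assumptions hold throughout this section. Random labels that are independent of ADT, such as binary grasp outcomes, are covered by conditioning on them.

### B. Effect of One Step

For the current weights, define the following quantities, which the algorithm never computes:

$$w=\arg\min L_s,\qquad \rho=L_s(w),\qquad r_i=y_i-x_i^\top w,\qquad b_i=s_ir_i^2 .$$

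Since $q\ge0$, we have $\sum_ib_i\le\rho$. A prime marks a value after one step, and $\mathbb E_i$ denotes expectation given the past and the chosen index $i$.

**Lemma 1.** *In a step at $i$, let $\zeta=-1/g_i$ if the point is deleted, and $\zeta=\eta/(1-\eta g_i)$ otherwise. Then $A'\succ0$ and*

$$A'^{-1}=A^{-1}-\zeta s_iA^{-1}x_ix_i^\top A^{-1},\qquad w'=w+\zeta s_ir_iA^{-1}x_i,\tag{1}$$

$$\Phi'=\Phi-\zeta a_i,\qquad \rho'=\rho+\zeta b_i.\tag{2}$$

*Moreover, $\mathbb E_i\zeta=0$, and $\nu_i:=\mathbb E_i\zeta^2$ satisfies*

$$\nu_ia_i\le\eta\gamma\Phi\alpha_i.\tag{3}$$

*Proof.* The step multiplies $s_i$ by $1+\delta$, where $\delta=-1$ or $\delta=\eta/(1-\eta)$. In both cases $1+\delta h_i>0$, so $A'\succ0$, and $\zeta=\delta/(1+\delta h_i)$. The Sherman–Morrison formula gives $A'^{-1}$, and hence $\Phi'$. Next,

$$L_{s'}(w+z)=\rho+z^\top Az+\delta s_i(r_i-x_i^\top z)^2 .$$

Since $\delta(1-\zeta h_i)=\zeta$, the gradient vanishes at $z=\zeta s_ir_iA^{-1}x_i$. The value there is $\rho+\zeta^2h_ib_i+\zeta(1-\zeta h_i)b_i=\rho+\zeta b_i$. Finally, $\mathbb E_i\zeta=-\eta+\eta=0$ and

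$$\nu_i=\frac{\eta}{g_i}+\frac{\eta^2}{1-\eta g_i}=\frac{\eta}{g_i(1-\eta g_i)}\le\frac{\eta\gamma}{g_i}.\qquad\blacksquare$$

Thus $w$ and $A^{-1}$ are martingales under any selection rule. Lemma 1 also gives

$$\mathbb E_i\|w'-w^\star\|_Q^2=\|w-w^\star\|_Q^2+\nu_ia_ib_i,\qquad \mathbb E_i[\Phi'\rho']=\Phi\rho-\nu_ia_ib_i.\tag{4}$$

In particular, $\|w-w^\star\|_Q^2+\Phi\rho$ is a martingale.

**Lemma 2.** *If $J>0$ and $f$ is convex and nonincreasing on $[0,\infty)$, then $\sum_{i\in E}g_if(\alpha_i)\ge Jf(1/J)$.*

*Proof.* We have $\sum_ia_i=\operatorname{tr}(QA^{-1}(A-R)A^{-1})\le\Phi$, so $\sum_{i\in E}g_i\alpha_i\le1$. Apply Jensen's inequality with the probabilities $g_i/J$. ∎

We keep all processes constant after the algorithm stops. At each fixed time they take finitely many values, so they are integrable.

**Lemma 3.** *Both versions of ADT stop after at most $2n^2/\eta$ steps in expectation. Suppose that $z_t$ is a martingale with a deterministic start, that $P_t\ge0$, and that $\|z_t-z_0\|_Q^2+P_t$ is a supermartingale. Then the final value $\hat z$ satisfies*

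$$\mathbb E[Q\hat z]=Qz_0,\qquad \mathbb E\|\hat z-z_0\|_Q^2\le P_0 .$$

*Proof.* While the algorithm runs, $J\ge1$ and $\Gamma(J)\le J^2$. Lemma 2 gives $\sum_E\lambda_ig_i\ge J/(1+J)\ge1/2$, and $\sum_E\lambda_i\le n$. Hence each step deletes a point with probability at least $\eta/(2n)$, which proves the first claim.

For every $t$, we have $\mathbb E\|z_t-z_0\|_Q^2\le P_0$. Therefore the martingale $Q^{1/2}z_t$ is bounded in $L^2$ and converges in $L^2$ to $Q^{1/2}\hat z$. The other two claims follow. ∎

A step of plain ADT takes $O(nd^2)$ arithmetic operations, so its expected running time is $O(n^3d^2/\eta)$.

### C. Upper Bounds for Expected Error

For $d\le k<n$, put

$$c_{n,d,k}=\frac{n-k}{(n-d)(k-d+1)} .$$

**Theorem 1.** *In the plain case, let $Q\succ0$ and $d\le k<n$. Then plain ADT returns $k$ points and, for every $y$,*

$$\mathbb E\hat w=w^\star,\qquad \mathbb E\|\hat w-w^\star\|_Q^2\le\min\{1,\gamma c_{n,d,k}\}\,\phi L^\star .$$

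*Proof.* The integer $J$ starts at $N=n-d$, drops by one at each deletion, and ends at $m=k-d$. Define

$$\omega_m=1,\qquad \omega_j=\omega_{j-1}\,\frac{j^2-1}{j^2-1+\gamma}\quad(j>m).$$

Then $\omega_j\in[0,1]$, and $\Delta_j=\omega_{j-1}-\omega_j\ge0$ satisfies $\gamma\omega_j=(j^2-1)\Delta_j$.

We claim that $\omega_J\Phi\rho$ is a submartingale. A deletion at $i$ has probability $\eta g_i$ and, by (2), gives $\Phi'\rho'=\Phi(1+\alpha_i)(\rho-b_i/g_i)$. Using (4) and then (3),

$$\begin{aligned}
\mathbb E_i[\omega_{J'}\Phi'\rho']-\omega_J\Phi\rho
&=-\omega_J\nu_ia_ib_i+\eta\Delta_J\Phi(1+\alpha_i)(g_i\rho-b_i)\\
&\ge\eta\Delta_J\Phi\big[(1+\alpha_i)g_i\rho-(1+J^2\alpha_i)b_i\big].
\end{aligned}$$

The selection weight $\lambda_i$ is the reciprocal of the coefficient of $b_i$, so the location of the residuals no longer matters after averaging over $i$:

$$\sum_{i\in E}\lambda_i\big[(1+\alpha_i)g_i\rho-(1+J^2\alpha_i)b_i\big]=\rho\sum_{i\in E}\lambda_ig_i(1+\alpha_i)-\sum_{i\in E}b_i .$$

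For $J\ge1$, the function $f(\alpha)=(1+\alpha)/(1+J^2\alpha)$ is convex and nonincreasing, and $Jf(1/J)=1$. Lemma 2 gives

$$\sum_{i\in E}\lambda_ig_i(1+\alpha_i)\ge1.\tag{5}$$

Since $\sum_ib_i\le\rho$, the claim follows.

By (4) and the claim, $\|w-w^\star\|_Q^2+(1-\omega_J)\Phi\rho$ is a supermartingale. Lemma 3 gives $\mathbb E\hat w=w^\star$ and an expected error of at most $(1-\omega_N)\phi L^\star$.

It remains to bound $1-\omega_N$, which is at most one. If $m=0$, then $c_{n,d,k}=1$ and we are done. If $m\ge1$, Bernoulli's inequality $1+\gamma t\le(1+t)^\gamma$, used twice, gives

$$\omega_N\ge\prod_{j=m+1}^N\Big(1-\frac1{j^2}\Big)^{\gamma}=\Big(\frac{m(N+1)}{(m+1)N}\Big)^{\gamma}=(1-c_{n,d,k})^\gamma\ge1-\gamma c_{n,d,k}.\qquad\blacksquare$$

The next statement specializes Theorem 1 to the loss. Its second part covers later fine-tuning, provided that the label-free matrix $G$ is stored as a quadratic penalty in the manner of [3].

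**Corollary 1.** *In the plain case, run plain ADT with $Q=G$. Take $\eta=(k-d)/(n-d)$ if $d<k<n$, and $\eta=1/2$ if $k=d$. Then, for every $y$,*

$$\mathbb E\hat w=w^\star,\qquad \mathbb EL(\hat w)\le\frac{k+1}{k-d+1}L^\star .$$

*Furthermore, for a convex $F:\mathbb R^d\to\mathbb R$, let $w_F$ minimize $\|w-\hat w\|_G^2+F(w)$. Then*

$$\mathbb E\sup_F\Big[(L+F)(w_F)-\min_w(L+F)(w)\Big]\le\frac{d}{k-d+1}L^\star .$$

*Proof.* These choices give $\min\{1,\gamma c_{n,d,k}\}=1/(k-d+1)$ and $\phi=d$, which proves the first part. The objective defining $w_F$ exceeds its minimum at any point $w$ by at least $\|w-w_F\|_G^2$. It differs from $L+F$ by an affine function, so

$$(L+F)(w_F)-(L+F)(w)\le-\|w_F-w\|_G^2+2(w_F-w)^\top G(\hat w-w^\star)\le\|\hat w-w^\star\|_G^2 .$$

The right side does not depend on $F$ or $w$. Take expectations. ∎

Since the supremum is inside the expectation, $F$ may be the loss on data that a bandit algorithm collects after seeing the core set. Unbiasedness also implies that averaging $p$ independent fits divides the expected excess loss by $p$.

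For comparison, a dense Gaussian sketch with $k\ge d+2$ rows reads all $n$ labels. By the inverse Wishart mean, its expected excess loss is $dL^\star/(k-d-1)$. ADT has a smaller error and reads only $k$ labels.

### D. Inverse Gram Matrix

The inverse of a subsampled Gram matrix is usually biased, which affects Newton steps computed from it [19]. ADT removes this bias as well.

**Theorem 2.** *In the setting of Theorem 1, suppose that $k-d>\gamma$, and let $\hat A$ be the final value of $A$. Then $\mathbb E\hat A^{-1}=G^{-1}$ and, for every fixed $v\in\mathbb R^d$,*

$$\mathbb E\|(\hat A^{-1}-G^{-1})v\|_Q^2\le\frac{\gamma\phi}{k-d-\gamma}\,v^\top G^{-1}v .$$

*Proof.* Put $u=A^{-1}v$, $\sigma=v^\top u$ and $\beta_i=s_i(x_i^\top u)^2$, so that $\sum_i\beta_i=\sigma$. By (1), $u$ is a martingale and $\sigma'=\sigma-\zeta\beta_i$. In a step at $i$, both $\|u-G^{-1}v\|_Q^2$ and $\Phi\sigma$ increase in expectation by $\nu_ia_i\beta_i$. A deletion gives $\Phi'\sigma'\ge(1+\alpha_i)\Phi\sigma$.

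Let $\kappa_m=1$ and $\kappa_j=\kappa_{j-1}/(1-\gamma/j^2)$ for $j>m$, so that $\kappa_j-\kappa_{j-1}=\gamma\kappa_j/j^2$. By (3), the expected change of $\|u-G^{-1}v\|_Q^2+(\kappa_J-1)\Phi\sigma$ in a step at $i$ is at most

$$\frac{\eta\gamma\kappa_J\Phi}{J^2}\big[J^2\alpha_i\beta_i-g_i(1+\alpha_i)\sigma\big].$$

Since $\lambda_iJ^2\alpha_i\le1$, inequality (5) shows that the $\lambda$-weighted sum of these terms is nonpositive. Hence Lemma 3 applies with $P_0=(\kappa_{n-d}-1)\phi\,v^\top G^{-1}v$. Finally,

$$1/\kappa_{n-d}\ge1-\gamma\sum_{j>m}j^{-2}\ge1-\gamma/m,$$

so $\kappa_{n-d}-1\le\gamma/(m-\gamma)$. Unbiasedness for every $v$ gives the matrix identity. ∎

### E. Pretrained Weights and Retained Data

A wide feature layer may have more coordinates than the core set has points. With a penalty or retained data, $d$ can be replaced by the effective dimension $d_{\rm eff}=\operatorname{tr}(X^\top XG^{-1})$. The size of the core set then becomes random.

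**Theorem 3.** *For any $q$, any $m>2$ and every $y$, regularized ADT satisfies*

$$\mathbb E|S|\le d_{\rm eff}+m,\qquad \mathbb E[Q\hat w]=Qw^\star,\qquad \mathbb E\|\hat w-w^\star\|_Q^2\le\frac{\gamma^2\phi}{m-1}L^\star .$$

For $Q=X^\top X$ we have $\phi=d_{\rm eff}$. Hence the predictions $X\hat w$ are unbiased, and an expected size of at most $d_{\rm eff}+\gamma^2d_{\rm eff}/\epsilon+2$ gives $\mathbb E\|X\hat w-Xw^\star\|^2\le\epsilon L^\star$.

*Proof.* Let $D=\sum_ih_i=d-\operatorname{tr}(RA^{-1})$. This is a martingale with values in $[0,d]$ that starts at $d_{\rm eff}$. Since $|S|=J+D$ and $J\le m$ at the end, the size bound follows. If $J\le m$ at the start, then $\hat w=w^\star$, so assume otherwise.

We first control the change of $J$. By (1), $D'=D+\zeta e_i$, where $e_i=s_ix_i^\top A^{-1}RA^{-1}x_i$. The inequality $R\preceq A-s_ix_ix_i^\top$ gives $0\le e_i\le h_ig_i$. A deletion gives $J-J'=1-e_i/g_i$. An up-weighting gives $J-J'=\zeta e_i$, with $\zeta>0$ and $\zeta h_i\le1$. Therefore

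$$0\le J-J'\le1,\qquad \mathbb E_i[J-J']=\eta g_i .$$

In particular, $J>m-1$ at all times.

For both outcomes, $A'\preceq\gamma A$, so $\Phi'\ge\Phi/\gamma$. Also $\rho'\ge\rho-b_i/g_i\ge0$, where the middle expression is the loss after a deletion. It follows that

$$\mathbb E_i[(J-J')\Phi'\rho']\ge\frac{\eta\Phi}{\gamma}(g_i\rho-b_i).\tag{6}$$

For $t\ge m-1$, define

$$\omega(t)=\Big(\frac{m-2}{m-1}\cdot\frac{t}{t-1}\Big)^{\gamma^2}.$$

This function is convex, takes values in $[0,1]$, and has derivative $-\gamma^2\omega(t)/\Gamma(t)$. The tangent at $J$ gives $\omega(J')\ge\omega(J)\big(1+\gamma^2(J-J')/\Gamma(J)\big)$. Combining this with (3), (4) and (6),

$$\mathbb E_i[\omega(J')\Phi'\rho']-\omega(J)\Phi\rho\ge\frac{\eta\gamma\,\omega(J)\Phi}{\Gamma(J)}\big[g_i\rho-(1+\Gamma(J)\alpha_i)b_i\big].$$

Lemma 2 gives $\sum_E\lambda_ig_i\ge J/(1+\Gamma(J)/J)=1$. Hence the $\lambda$-weighted sum of the brackets is at least $\rho-\sum_ib_i\ge0$, and $\omega(J)\Phi\rho$ is a submartingale.

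By (4), Lemma 3 applies to $w$ with $P=(1-\omega(J))\Phi\rho$. The proof is completed by

$$1-\omega(J)\le1-\Big(1-\frac1{m-1}\Big)^{\gamma^2}\le\frac{\gamma^2}{m-1}.\qquad\blacksquare$$

## VI. Lower Bounds and Comparison

In this section, we compare ADT analytically with all other methods, and then with rescaled volume sampling. We work in the plain case.

### A. Setup

For $X$ of rank $d$ and $Q\succ0$, let $V_k(X,Q)$ be the infimum of all $c$ for which some procedure reads at most $k$ labels and guarantees $\mathbb E\|\hat w-w^\star\|_Q^2\le cL^\star$ for every $y\in\mathbb R^n$. The procedure may be randomized, adaptive and biased, and it may use any estimator. A standard Bayesian argument relates this value to classical experimental design. Below, $X_S$ consists of the rows indexed by $S$.

**Lemma 4.** *For $n>d$, with the trace read as $+\infty$ when $X_S^\top X_S$ is singular,*

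$$V_k(X,Q)\ge\frac{\min_{|S|\le k}\operatorname{tr}\big(Q(X_S^\top X_S)^{-1}\big)-\phi}{n-d}.$$

*Proof.* Draw $y=Xu+\xi$ with independent $u\sim N(0,\tau^2I)$ and $\xi\sim N(0,I)$. Then $\mathbb EL^\star=n-d$. Given $y_S$, the covariance of $u$ is $M_S=(X_S^\top X_S+\tau^{-2}I)^{-1}$.

Also $w^\star=B\,\mathbb E[u\mid y]$ with $B=I+\tau^{-2}G^{-1}$. By the law of total covariance, the covariance of $w^\star$ given $y_S$ is $B(M_S-M_{[n]})B$.

Fix the internal randomness of the procedure. The event that it reads exactly the set $S$ is determined by $y_S$, and so is its output on that event. Hence its Bayes risk is at least $\min_{|S|\le k}\operatorname{tr}(QB(M_S-M_{[n]})B)$. Let $\tau\to\infty$. ∎

### B. Optimality of the Constant

**Theorem 4.** *(a) For all $1\le d\le k<n$,*

$$\sup_{X\in\mathbb R^{n\times d},\ \operatorname{rank}X=d}\ \frac{V_k(X,I)}{\operatorname{tr}(G^{-1})}=c_{n,d,k}.$$

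*(b) For all $1\le d\le k$, with the supremum over all $n$ and all $X$ of rank $d$,*

$$\max\Big\{\frac dk,\ \frac{d}{8(k-d+1)}\Big\}\le\sup_{n,X}V_k(X,G)\le\frac{d}{k-d+1}.$$

*Proof.* The upper bounds follow from Theorem 1 with $\eta\to0$ and from Corollary 1. The lower bounds use Lemma 4. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

(a) Take the rows $t\mathbf e_1,\dots,t\mathbf e_{d-1}$ and $n-d+1$ copies of $\mathbf e_d$. A nonsingular $S$ contains the first $d-1$ rows, so it contains at most $k-d+1$ copies of $\mathbf e_d$. Thus

$$V_k(X,I)\ge\frac1{n-d}\Big(\frac1{k-d+1}-\frac1{n-d+1}\Big)=\frac{c_{n,d,k}}{n-d+1}.$$

As $t\to\infty$, $\operatorname{tr}(G^{-1})$ tends to $1/(n-d+1)$.

(b) Take $N$ copies of each basis vector. If $S$ contains $k_l$ copies of $\mathbf e_l$, the trace in Lemma 4 is $\sum_lN/k_l\ge Nd^2/k$. Hence $V_k(X,G)\ge(Nd/k-1)/(N-1)$, which tends to $d/k$ as $N\to\infty$.

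Put $m=k-d$. If $m>d/2$, then $d/k\ge d/(3m)$, which also gives the second bound. Otherwise let $\ell=\max\{1,2m\}$, and split the $d$ coordinates into $\ell$ blocks of dimension at least $\lfloor d/\ell\rfloor$. For a block of dimension $p$, use a $(p+1)\times p$ matrix whose columns are an orthonormal basis of the vectors with zero sum. The resulting block-diagonal $X$ has $G=I$ and $n=d+\ell$.

Each row of such a block has squared norm $p/(p+1)$. Omitting one row raises the inverse trace by $p$, and omitting two makes the block singular. At least $\ell-m$ rows are omitted, so

$$V_k(X,G)\ge\frac{\ell-m}{\ell}\Big\lfloor\frac d\ell\Big\rfloor .$$

This equals $d$ for $m=0$ and is at least $d/(8m)$ for $1\le m\le d/2$. ∎

Theorem 4 shows that neither bias nor adaptive label queries improve the worst-case constant for the parameter error. It also places the worst-case number of labels needed for an expected loss factor $1+\epsilon$ between $d/\epsilon$ and $\lceil d/\epsilon\rceil+d-1$.

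### C. Comparison with Rescaled Volume Sampling

For a positive probability vector $\mu$, rescaled volume sampling [8], [9] draws $(i_1,\dots,i_k)$ with probability proportional to

$$\det\Big(\sum_tx_{i_t}x_{i_t}^\top/\mu_{i_t}\Big)\prod_t\mu_{i_t},$$

and fits least squares with the weights $1/\mu_{i_t}$. A coupon collector argument shows that the $d\log d$ term in its guarantee cannot be removed by a better analysis or a better $\mu$.

**Theorem 5.** *For every $d$, there are $X$ and $y$, with $L^\star>0$ and arbitrarily many rows, such that for every $\mu$ and every $k\ge d$, rescaled volume sampling has*

$$\mathbb EL(\hat w)\ge(d+1)e^{-(k-d)/d}L^\star .$$

*Proof.* Use $d+1$ types of rows: $\mathbf e_1,\dots,\mathbf e_d$ with label 0, and $\mathbf e_1+\dots+\mathbf e_d$ with label 1. Take $N$ copies of each. Then $L^\star=N/(d+1)$. Any $d$ distinct types have squared determinant one, and the vector that interpolates them has loss $N$.

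By the Cauchy–Binet formula, the sample consists of $d$ rows drawn in proportion to their squared determinant, together with $k-d$ independent draws from $\mu$. The first part omits one uniformly random type. If the second part also omits this type, the loss is $N$. Let $\bar\mu_l$ be the total mass of type $l$. By convexity,

$$\mathbb EL(\hat w)\ge\frac N{d+1}\sum_{l=1}^{d+1}(1-\bar\mu_l)^{k-d}\ge N\Big(1-\frac1{d+1}\Big)^{k-d}\ge Ne^{-(k-d)/d}.\qquad\blacksquare$$

Hence rescaled volume sampling needs at least $d+d\ln((d+1)/2)$ draws for a loss factor of two on this instance. ADT needs at most $2d-1$ points on every instance.

## VII. Conclusion

In this paper, we have proposed adaptive determinantal thinning, which selects a weighted core set from features alone. For a linear head with the squared loss and arbitrary labels, the fit on $k$ points is unbiased, and its expected loss is within a factor $(k+1)/(k-d+1)$ of the optimum. As the step size tends to zero, its parameter error bound reaches the exact worst-case minimax constant. For the excess loss, the bound is optimal within a factor of eight for all $k$, and is asymptotically exact as $k/d$ grows. The exact loss constant at intermediate sizes and guarantees for trainable hidden layers remain open.
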